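\documentclass[aps,pre,nofootinbib,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\renewcommand\phi\varphi
\newcommand\C{\mathbb{C}}
\newcommand\ddb{\partial\bar\partial}
\newcommand\tn[1]{\|#1\|_{\mathrm{tr}}}
\newcommand\PN{P^{(N)}}
\DeclareMathOperator\re{Re}

\begin{document}

\title{Optimal convergence rate of complex spacing ratios\\ in a class of ensembles without a spectral edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dusa and Wettig found numerically that the distribution of complex spacing ratios of $N\times N$ Ginibre matrices approaches its limit like $1/\sqrt N$, and they attributed this slow rate to the spectral edge. We determine how much can be gained by removing the edge. We consider normal matrix models whose limiting density $\rho$ is fixed, smooth, and positive in the whole plane, with regular power-law or stretched-exponential tails. We prove that the $L^1$ error of the distribution, averaged over all eigenvalues, is at least $(\|A\|+o(1))\ln N/N$, where $A\ne0$ is an explicit universal function. The spherical ensemble attains this bound. Apart from its translates and dilates, every other model in the class has a strictly larger error for large $N$, and the excess is given by the deficit in Onofri's inequality. If $\rho$ is smooth and positive on the Riemann sphere, unfolding with one M\"obius map per eigenvalue removes the logarithm and leaves a nonzero $1/N$ term that does not depend on $\rho$.
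\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory (RMT) predicts the local statistics of a spectrum in the limit of infinitely many levels, but any spectrum that can be measured or computed is finite. A comparison therefore requires some knowledge of the finite-size corrections. It also requires an observable that is insensitive to the global density of the levels. For real spectra the usual choice is the ratio of neighboring spacings \cite{OH,Atas}. For complex spectra, S\'a, Ribeiro, and Prosen \cite{SRP} assigned to each eigenvalue $\lambda_k$ the number
\begin{align}
  \label{eq:csr}
  z_k=\frac{\lambda_k^\text{NN}-\lambda_k}{\lambda_k^\text{NNN}-\lambda_k}\,,
\end{align}
formed from its closest and second-closest neighbors. We write $\PN(z)$ for the mean density of these numbers on the unit disk, with respect to $d^2z$ and averaged over all $N$ eigenvalues. The corresponding density for the infinite Ginibre ensemble is denoted by $P(z)$.

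Dusa and Wettig \cite{DW} derived a rapidly converging approximation formula for $P$. It was later identified as the exact finite-$N$ distribution for an eigenvalue conditioned to lie at the origin \cite{Akemann}, and this conditional distribution is now known in closed form, also in class AII$^\dagger$ \cite{Kawabata}. The distribution $\PN$ obtained by diagonalizing matrices behaves much worse. The numerical data of \cite{DW} show an error of order $1/\sqrt N$, which is the fraction of eigenvalues at the edge. The obvious remedy, pursued already in \cite{SRP} with an ensemble on the torus, is to use a spectrum that has no edge. In the complex plane such a spectrum cannot have constant density. The value of the density cancels in Eq.~\eqref{eq:csr}, but its gradient need not, and there are numerical indications of incomplete cancellation near the Ginibre edge \cite{Akemann}. We are not aware of a calculation of this effect in the Ginibre class.

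Our goal is to find the best rate that can be reached without an edge. Let $\rho$ be a smooth, positive probability density on $\C$ that does not depend on $N$, and put $L=\ln\rho$ and $n=N+1$. The normal matrix model with limiting density $\rho$ has a joint eigenvalue density proportional to
\begin{align}
  \label{eq:jpdf}
  \prod_{j<k}^N|\lambda_j-\lambda_k|^2\prod_{j=1}^Ne^{-nQ(\lambda_j)}\,,\qquad
  Q(\lambda)=\int d^2\lambda'\,\rho(\lambda')\ln|\lambda-\lambda'|^2\,.
\end{align}
We call $\rho$ \emph{admissible} if there are constants $\gamma\ge0$ and $c,C>0$ such that, for large $|\lambda|$,
\begin{align}
  \label{eq:adm}
  |\nabla^kL|\le C|\lambda|^{\gamma-k}\quad(k=1,2,3)\,,\qquad
  |\lambda|\frac{\partial L}{\partial|\lambda|}\le-2-c|\lambda|^\gamma\,.
\end{align}
This describes power-law tails for $\gamma=0$ and tails of the type $e^{-|\lambda|^\gamma}$ for $\gamma>0$. We set $\nu=0$ in the first case and $\nu=1$ in the second. No rotational symmetry is assumed. The choice
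\begin{align}
  \rho_0=\frac1{\pi(1+|\lambda|^2)^2}\,,\qquad Q_0=\ln(1+|\lambda|^2)
\end{align}
gives the spherical ensemble, i.e., the eigenvalues of $M_1^{-1}M_2$ for two independent complex Ginibre matrices \cite{Krishnapur}.

We will prove three results. In all of them, $\|\cdot\|$ is the $L^1$ norm on the unit disk, and error terms refer to this norm. First, there is an explicit function $A(z)\not\equiv0$ such that, for every admissible $\rho$,
\begin{align}
  \label{eq:main1}
  \PN_\rho=P+\frac{E_N}NA+O\biggl(\frac{\ln^\nu N}N\biggr)\,,\qquad
  E_N=\frac1{16\pi}\int d^2\lambda\,\min\bigl(|\nabla L|^2,N\rho\bigr)\asymp\ln^{1+\nu}N\,.
\end{align}
The price of not unfolding is thus the Dirichlet energy of $\ln\rho$.

Second, the spherical ensemble minimizes this price. Put $u=\ln(\rho/\rho_0)$ and
\begin{align}
  \label{eq:S}
  S[\rho]=\int d^2\lambda\,\biggl(\frac{|\nabla u|^2}{16\pi}+\rho_0u\biggr)\,,
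\end{align}
with $S[\rho]=\infty$ if $\nabla u$ is not square integrable. There is an integrable function $G(z)$, independent of $\rho$, such that every admissible $\rho$ with $S[\rho]<\infty$ satisfies
\begin{align}
  \label{eq:main2}
  \PN_\rho=P+\frac{(\ln N+S[\rho])A+G}N+o\biggl(\frac1N\biggr)\,.
\end{align}
Moreover, for every admissible $\rho$,
\begin{align}
  \label{eq:main3}
  \lim_{N\to\infty}N\Bigl(\|\PN_\rho-P\|-\|\PN_{\rho_0}-P\|\Bigr)=S[\rho]\,\|A\|\,.
\end{align}
By Onofri's inequality \cite{Onofri,OPS}, $S[\rho]\ge0$, with equality only for translates and dilates of $\rho_0$. Hence the smallest possible error in our class is $(\|A\|+o(1))\ln N/N$, and the optimal ensemble is unique up to transformations that leave Eq.~\eqref{eq:csr} unchanged.

Third, suppose that $u$ extends smoothly to the Riemann sphere. Before computing $z_k$, apply to the whole spectrum the M\"obius map
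\begin{align}
  \label{eq:unfold}
  \lambda\mapsto\frac{\lambda-\lambda_k}{1-\frac12\partial L(\lambda_k)(\lambda-\lambda_k)}\,,
\end{align}
where $\partial$ is the complex derivative, so that $\Delta=4\ddb$. The distribution of the ratios unfolded in this way is
\begin{align}
  \label{eq:main4}
  \hat P^{(N)}_\rho=P+\frac{P-B/2}N+O(N^{-5/4})\,,
\end{align}
with another explicit universal function $B\not\equiv2P$.

Several ingredients come from earlier work. Approximating a reproducing kernel by a local model with the help of H\"ormander's estimate is a standard method \cite{Tian,BBS,AHM}. The functional \eqref{eq:S} is a Liouville action, and such actions are known to appear in the free energy of normal matrix models \cite{ZW,Klevtsov}. The spherical ensemble was mentioned as an alternative to the torus in \cite{SRP}, and its spacings in the metric of the sphere were studied in \cite{AZ}. Berman \cite{Berman} connected its linear statistics with inequalities of Moser--Trudinger--Onofri type. The description of its outermost eigenvalues by an inverted Ginibre process is used in \cite{CGX}.

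In Sec.~\ref{sec:local} we expand the distribution of $z_k$ for an eigenvalue at a given position. The functions $A$ and $B$ are computed in Sec.~\ref{sec:AB}. In Sec.~\ref{sec:conv} we sum over the spectrum and obtain Eqs.~\eqref{eq:main1}, \eqref{eq:main2}, \eqref{eq:main3}, and \eqref{eq:main4}. Section~\ref{sec:summary} contains a summary. Throughout, $D_t$ is the disk of radius $t$ about the origin, and the positive constants $c$ and $C$ may change from line to line.

\section{Derivation of the local expansion}
\label{sec:local}

\subsection{J\'anossy densities}

The eigenvalues in Eq.~\eqref{eq:jpdf} form a determinantal process with kernel
\begin{align}
  \label{eq:K}
  K(\zeta,\zeta')=\mathsf k(\zeta,\zeta')\,e^{-[V(\zeta)+V(\zeta')]/2}\,,
\end{align}
where $V=nQ$ and $\mathsf k$ is the reproducing kernel of the polynomials of degree less than $N$ in $L^2(e^{-V})$. Equation~\eqref{eq:adm} implies $\rho=O(|\lambda|^{-2-c})$ and hence $Q=\ln|\lambda|^2+o(1)$ at infinity. These polynomials are therefore the only entire functions in $L^2(e^{-V})$.

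The density for finding eigenvalues at $\zeta_1,\dots,\zeta_k$ and no other eigenvalue in a disk $D$ is the J\'anossy density
\begin{align}
  \label{eq:J}
  J[K](\zeta_1,\dots,\zeta_k;D)
  =\sum_{m=0}^\infty\frac{(-1)^m}{m!}\int_{D^m}\prod_{l=k+1}^{k+m}d^2\zeta_l\,\det[K(\zeta_i,\zeta_j)]_{i,j=1}^{k+m}
  =\det\begin{pmatrix}K_{\bullet\bullet}&K_{\bullet D}\\-K_{D\bullet}&1-K_{DD}\end{pmatrix}.
\end{align}
In the last expression, $K$ is regarded as an operator on $\C^k\oplus L^2(D)$, and a bullet means that the argument runs over the $k$ marked points. We write $\tn{\cdot}$ for the trace norm on this space. Note that $J$ does not change if $K$ is multiplied by phases $e^{i\alpha(\zeta)-i\alpha(\zeta')}$.

Let $\mu(\lambda,z)$ be the joint intensity of the pairs $(\lambda_k,z_k)$. Then $N\PN_\rho=\int d^2\lambda\,\mu$, and $\rho_N=\int d^2z\,\mu$ is the one-point function. If the reference eigenvalue is at the origin and its neighbors are at $zw$ and $w$, we have
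\begin{align}
  \label{eq:mu}
  \mu(0,z)=\int d^2w\,|w|^2J[K](0,zw,w;D_{|w|})\,.
\end{align}

We will compare $K$ with the Ginibre kernel $K_0=\pi^{-1}\exp(\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2)$. On $D=D_{\sqrt R}$ the nontrivial eigenvalues of $1-K_0$ are
\begin{align}
  q_j(R)=\frac{\Gamma(j+1,R)}{j!}\ge e^{-R}\,,\qquad j=0,1,\dots
\end{align}
For this disk and fixed $k$, the function $K\mapsto J[K]$ and each of its derivatives, taken in trace norm, have two properties:
\begin{itemize}
\item[(J1)] They are bounded for $\tn{K-K_0}\le1$, uniformly in $R$ and in the marked points.
\item[(J2)] At $K=K_0$ they are $O(e^{-cR^2})$, uniformly in the marked points.
\end{itemize}
To see (J1), note that a $d\times d$ matrix $Y$ satisfies $|\det Y|\le\exp(\tn Y-d)$. If $Y$ is a contraction plus a matrix $Y'$, this gives $|\det Y|\le\exp\tn{Y'}$, and the latter bound extends to Fredholm determinants by approximation. For $\tn{K-K_0}\le2$, the operator in Eq.~\eqref{eq:J} is the contraction $0\oplus(1-K_{0,DD})$ plus an operator of bounded trace norm, because $K_0(\zeta,\zeta)=\int d^2\zeta'|K_0(\zeta,\zeta')|^2=1/\pi$. Thus $J$ is bounded on this complex ball, and Cauchy's estimates bound its derivatives.

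To see (J2), take $\tn{K-K_0}\le e^{-R}/2$. Then $(1-K_{DD})^{-1}$ has norm at most $2e^R$, and the Schur complement formula gives $|J|\le Ce^{kR}\prod_jq_j(R)$. The product is $O(e^{-cR^2})$ since $q_j(R)\le e^{-cR}$ for $j\le R/2$. By Cauchy's estimates, each derivative costs only a factor $Ce^R$.

\subsection{Approximation of the kernel}
\label{sec:kernel}

Our local model depends on parameters $p=(a,b,\kappa)\in\C^2\times\mathbb R$. We define
\begin{align}
  \psi(\zeta)=\frac\zeta{1+a\zeta}+b\zeta^3\,,\qquad U(\xi)=|\xi|^2+\kappa|\xi|^4
\end{align}
and
\begin{align}
  \label{eq:Kp}
  K_p(\zeta,\zeta')=\sum_{j=0}^\infty\Phi_j(\zeta)\overline{\Phi_j(\zeta')}\,,\qquad
  \Phi_j=\frac{\psi'\psi^je^{-|\psi|^2/2}}{\sqrt{\pi j!}}\Bigl\{1+\frac\kappa2\bigl[(j+1)(j+2)-|\psi|^4\bigr]\Bigr\}\,.
\end{align}
For $p=0$ this is the Ginibre kernel. If $|p|\le1$ and $|a\zeta|\le1/2$, every derivative of the vector $(\Phi_j)$ with respect to $p$ or $\zeta$ has $\ell^2$ norm at most $C(1+|\zeta|)^C$. The trace norm of a product is bounded by the product of the Hilbert--Schmidt norms. Hence, if $D$ and the marked points lie in $\bar D_s$ with $|a|s\le1/2$, the derivatives of $K_p$ with respect to $p$ and the marked points have trace norm at most $C(1+s)^C$.

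Now let $K$ be given by Eq.~\eqref{eq:K} with a weight $V$ that has the following properties:
\begin{itemize}
\item[(V1)] $V$ is continuous, $V=n\ln|\zeta|^2+O(1)$ at infinity, and $V$ is smooth with $\ddb V>0$ for $\zeta\ne0$.
\item[(V2)] For some large $s$, some $|p|\le e^{-s/2}$, and some holomorphic function $g$ on $D_{11s}$, the function $\tilde V=U(\psi)+2\re g$ satisfies $|V-\tilde V|\le\eta\le1$ on $D_{11s}$. Furthermore, $\ddb V\ge1/2$ for $7s<|\zeta|<11s$.
\end{itemize}
We claim that, up to phases, and for $D$ and $k$ marked points in $\bar D_s$,
\begin{align}
  \label{eq:approx}
  \tn{K-K_p}\le Cs^C\bigl(\eta+\kappa^2+e^{-cs^2}\bigr)\,,
\end{align}
with constants that depend only on $k$.

On $D_{11s}$ both $\psi-\zeta$ and $\psi'-1$ tend to zero as $s\to\infty$. Therefore $\psi$ maps a domain $\Omega\subset D_{11s}$ conformally onto $D_{10s}$. The functions
\begin{align}
  e_j=h_j^{-1/2}\psi^j\psi'e^g\,,\qquad h_j=\int_{D_{10s}}d^2\xi\,|\xi|^{2j}e^{-U(\xi)}
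\end{align}
form an orthonormal basis of the holomorphic functions in $L^2(\Omega,e^{-\tilde V})$. Let $\tilde{\mathsf k}$ be their reproducing kernel, and put $j_*=\lceil16s^2\rceil$. Expanding $e^{-\kappa|\xi|^4}$ and using the exponential tail bound for the Gamma distribution, we find
\begin{align}
  \label{eq:hj}
  h_j=\pi j!\bigl[1-\kappa(j+1)(j+2)+O(\kappa^2s^8+e^{-cs^2})\bigr]\,,\qquad j\le j_*\,.
\end{align}
The same tail bound shows that these $e_j$ have norm $O(e^{-cs^2})$ on the set $|\psi|>8s$. For $j\ge j_*$, the log-convexity of the moments gives $h_{j+1}/h_j\ge h_{j_*}/h_{j_*-1}\ge12s^2$. Since $|\psi|^2\le4s^2$ on $\bar D_s$, it follows that
\begin{align}
  \label{eq:tail}
  \sum_{j>j_*}|e_j|^2e^{-\tilde V}\le|e_{j_*}|^2e^{-\tilde V}=O(e^{-cs^2})\quad\text{on }\bar D_s\,.
\end{align}

Restriction to $\Omega$ maps the polynomials in $L^2(e^{-V})$ into $L^2(\Omega,e^{-\tilde V})$ with norm at most $e^{\eta/2}$. Consequently the kernel $e^\eta\tilde{\mathsf k}-\mathsf k$ is positive semidefinite. To show that its diagonal is small we use H\"ormander's estimate \cite[Lemma~4.4.1]{Hormander}: on a planar domain where $V$ is smooth and $\ddb V>0$, the equation $\bar\partial v=F$ has a solution with
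\begin{align}
  \int|v|^2e^{-V}\le2\int\frac{|F|^2}{\ddb V}\,e^{-V}
\end{align}
whenever the right-hand side is finite.

Fix $\zeta_0\in\bar D_s$, and let $f$ be the function $\sum_{j\le j_*}\overline{e_j(\zeta_0)}e_j$, normalized in $L^2(\Omega,e^{-\tilde V})$. Let $\vartheta$ be a smooth cutoff with bounded gradient that equals $1$ for $|\psi|\le8s$ and is supported in $|\psi|\le9s$. We apply the estimate on $\C\setminus\{0\}$ with $F=f\bar\partial\vartheta$. The $e_j$ are orthogonal on annuli in $\psi$, so $v$ has norm $O(e^{-cs^2})$. The function $\vartheta f-v$ is holomorphic for $\zeta\ne0$ and lies in $L^2(e^{-V})$. By (V1) it is a polynomial of degree less than $N$, and its norm is at most $e^{\eta/2}+O(e^{-cs^2})$.

On the unit disk about $\zeta_0$ the function $v$ is holomorphic, and $\tilde V$ differs from a harmonic function by a bounded amount. The mean value inequality thus gives $|v(\zeta_0)|^2e^{-\tilde V(\zeta_0)}=O(e^{-cs^2})$. Since $\mathsf k(\zeta_0,\zeta_0)$ is the largest squared modulus at $\zeta_0$ of a polynomial of unit norm, we conclude with Eq.~\eqref{eq:tail} that
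\begin{align}
  0\le\bigl[e^\eta\tilde{\mathsf k}(\zeta_0,\zeta_0)-\mathsf k(\zeta_0,\zeta_0)\bigr]e^{-\tilde V(\zeta_0)}\le C(\eta+e^{-cs^2})\,.
\end{align}
The trace norm of a positive semidefinite kernel is its trace. Removing the factor $e^\eta$ and exchanging $V$ and $\tilde V$ in the weights costs $O(s^2\eta)$. Hence $K$ differs from the weighted kernel $\tilde{\mathsf k}$ by $O(s^2(\eta+e^{-cs^2}))$ in trace norm. Finally, Eqs.~\eqref{eq:hj} and \eqref{eq:tail} show that on $\bar D_s$ the vector $(e_je^{-\tilde V/2})$ equals $(\Phi_j)$, up to a common phase and an error $O(\kappa^2s^8+e^{-cs^2})$ in $\ell^2$. This proves Eq.~\eqref{eq:approx}.

\subsection{Expansion in the derivatives of the density}

Fix a point $\lambda$ and a length $\ell$ such that $|\nabla^kL|\le C_0\ell^{-k}$ for $k=1,2,3$ within distance $\ell$ of $\lambda$. Our expansion parameter is the local level spacing in units of $\ell$,
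\begin{align}
  \delta=\bigl[\pi n\rho(\lambda)\ell^2\bigr]^{-1/2}\,.
\end{align}
We assume that $\delta$ is sufficiently small. This threshold and all constants in the present subsection depend only on $C_0$. We measure positions $\lambda'$ by $\zeta=\sqrt{\pi n\rho(\lambda)}\,(\lambda'-\lambda)$, so that $\ddb V=\rho/\rho(\lambda)$, and we put $s=\ln(1/\delta)$. With derivatives taken with respect to $\zeta$ at $\zeta=0$, we choose
\begin{align}
  a=-\tfrac12\partial L\,,\qquad 3b=\tfrac12\partial^2L-a^2\,,\qquad\kappa=\tfrac14\ddb L\,.
\end{align}
Then $a=O(\delta)$ and $b,\kappa=O(\delta^2)$. On $D_{11s}$ we have
\begin{align}
  \ln\ddb U(\psi)=\ln\bigl[|\psi'|^2(1+4\kappa|\psi|^2)\bigr]
  =2\re\bigl[-2a\zeta+(a^2+3b)\zeta^2\bigr]+4\kappa|\zeta|^2+O(\delta^3s^3)\,,
\end{align}
which matches the Taylor expansion of $\ln\ddb V$. Thus $V-U(\psi)$ has Laplacian $O(\delta^3s^3)$. Subtracting its Green potential on $D_{11s}$ leaves a harmonic function, so (V2) holds with $\eta=O(\delta^3s^5)$.

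For $|w|\le s$, Eq.~\eqref{eq:approx} and (J1) allow us to replace $K$ by $K_p$ in Eq.~\eqref{eq:mu}. They also allow us to expand $J[K_p]$ to second order in $a$ and to first order in $b$ and $\kappa$. The total error is $O(\delta^3s^C)$. A rotation of $w$ by an angle $\phi$ has the same effect as the substitution $(a,b)\to(ae^{i\phi},be^{2i\phi})$. After integration over $\arg w$, only the terms proportional to $1$, $|a|^2$, and $\kappa$ remain. We define their coefficients by
\begin{align}
  \label{eq:PAB}
  \{P,A,B\}(z)=\pi\int d^2w\,|w|^2\,\{1,\partial_a\partial_{\bar a},\partial_\kappa\}\,J[K_p](0,zw,w;D_{|w|})\Big|_{p=0}\,.
\end{align}
By Eq.~\eqref{eq:mu}, the first of these is indeed the ratio distribution of the infinite Ginibre ensemble, whose intensity is $1/\pi$. By (J2), all three functions are bounded, and the region $|w|>s$ contributes $O(e^{-cs^4})$ to them.

It remains to bound the contribution of $|w|>s$ to Eq.~\eqref{eq:mu} itself. Its $L^1$ norm is $K(0,0)$ times the probability, given an eigenvalue at the origin, that the number $m$ of other eigenvalues in $D_s$ is at most one. The conditioned process is determinantal, with $K$ reduced by a projection of rank one \cite{ST}. Hence $m$ is a sum of independent Bernoulli variables \cite{HKPV} with mean at least $s^2/2$. The probability is therefore at most $2\langle2^{-m}\rangle\le2e^{-s^2/4}$, which is smaller than any power of $\delta$.

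In the original coordinates, $|a|^2=|\nabla L|^2/(16\pi n\rho)$ and $\kappa=\Delta L/(16\pi n\rho)$. We thus arrive at
\begin{align}
  \label{eq:local}
  \mu(\lambda,\cdot)=n\rho P+\frac{|\nabla L|^2}{16\pi}A+\frac{\Delta L}{16\pi}B+O(n\rho\,\delta^{5/2})\,.
\end{align}
From Eq.~\eqref{eq:approx} and $K_p(0,0)=(1+\kappa)^2/\pi$ we also recover the known correction to the density \cite{ZW,BBS},
\begin{align}
  \label{eq:dens}
  \rho_N=n\rho+\frac{\Delta L}{8\pi}+O(n\rho\,\delta^{5/2})\,.
\end{align}

\section{Correction functions}
\label{sec:AB}

We now evaluate Eq.~\eqref{eq:PAB}, writing $R=|w|^2$ and $r=|z|$. For $a=b=0$ the $\Phi_j$ are orthogonal on $D=D_{\sqrt R}$. The Schur complement and Cauchy--Binet formulas then give
\begin{align}
  \label{eq:CB}
  J[K_p](\zeta_1,\dots,\zeta_k;D)=\sum_{|I|=k}\bigl|\det[\Phi_i(\zeta_l)]_{i\in I,\,l\le k}\bigr|^2\prod_{j\notin I}\Bigl(1-\int_D|\Phi_j|^2\Bigr)\,,
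\end{align}
where $I$ runs over subsets of $\{0,1,\dots\}$. An elementary integration shows that
\begin{align}
  \label{eq:qk}
  1-\int_D|\Phi_j|^2=q_j(R)+\kappa R(R+j+2)q_j'(R)+O(\kappa^2)\,.
\end{align}
For $\kappa=0$ we obtain the $N\to\infty$ form of Eq.~(40) of \cite{Kawabata},
\begin{align}
  \label{eq:P}
  P(z)=\frac1\pi\sum_{1\le i<j}\frac{|z^i-z^j|^2}{i!\,j!}\int_0^\infty dR\,R^{i+j+1}e^{-R(1+r^2)}\prod_{l\ne0,i,j}q_l(R)\,.
\end{align}
The function $B$ is given by the same expression with the integrand multiplied by
\begin{align}
  \label{eq:B}
  2+(i+1)(i+2)+(j+1)(j+2)-R^2(1+r^4)+R\sum_{l\ne0,i,j}(R+l+2)\frac{q_l'}{q_l}\,.
\end{align}

To find $A$ we set $b=\kappa=0$. Then $K_p$ is the pullback of $K_0$ by the M\"obius map $\psi$, which sends disks to disks. With $\epsilon=aw$ we have
\begin{align}
  \label{eq:mob}
  \psi(xw)=\xi_0+\frac{w\,m_\epsilon(x)}{1-|\epsilon|^2}\,,\qquad
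  m_\epsilon(x)=\frac{x+\bar\epsilon}{1+\epsilon x}\,,\qquad
  \xi_0=-\frac{\bar aR}{1-|\epsilon|^2}\,.
\end{align}
Since $m_\epsilon$ preserves the unit disk, $\psi(D_{|w|})$ has center $\xi_0$ and squared radius $R'=R/(1-|\epsilon|^2)^2$. The Ginibre process is invariant under translations and rotations, so Eq.~\eqref{eq:CB} applies to this disk. In terms of
\begin{align}
  F_R(x_1,x_2,x_3)=e^{-R\sum_l|x_l|^2}\sum_{|I|=3}\bigl|\det[x_l^i]_{i\in I,\,l\le3}\bigr|^2\prod_{i\in I}\frac{R^{i+1}}{i!}\prod_{j\notin I}q_j(R)
\end{align}
the result is
\begin{align}
  J[K_p](0,zw,w;D_{|w|})=(\pi R)^{-3}\,|m_\epsilon'(0)m_\epsilon'(z)m_\epsilon'(1)|^2\,F_{R'}\bigl(m_\epsilon(0),m_\epsilon(z),m_\epsilon(1)\bigr)\,.
\end{align}
We insert this in Eq.~\eqref{eq:PAB} and use $\partial_a\partial_{\bar a}=R\,\partial_\epsilon\partial_{\bar\epsilon}$. The difference between $R'$ and $R$ produces a total derivative, proportional to $\partial_RF_R$, whose integral vanishes. This leaves
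\begin{align}
  \label{eq:A}
  A(z)=\frac1\pi\int_0^\infty\frac{dR}R\,\partial_\epsilon\partial_{\bar\epsilon}\Bigl[|m_\epsilon'(0)m_\epsilon'(z)m_\epsilon'(1)|^2\,F_R\bigl(m_\epsilon(0),m_\epsilon(z),m_\epsilon(1)\bigr)\Bigr]_{\epsilon=0}\,.
\end{align}

For a lower bound we must know that $A$ and $P-B/2$ do not vanish identically. This can be read off from the limit $r\to0$. Since $\bar\partial\Phi_j(0)=0$, a J\'anossy density with marked points $0$ and $\zeta$ is a multiple of $|\zeta|^2$ up to $O(|\zeta|^3)$. We define
\begin{align}
  W_p(R)=\pi^2\lim_{\zeta\to0}|\zeta|^{-2}J[K_p](0,\zeta;D_{\sqrt R})\,.
\end{align}
The series in Eq.~\eqref{eq:J} shows that $\partial_RJ(0,\zeta;D_{\sqrt R})=-\frac12\int_0^{2\pi}d\phi\,J(0,\zeta,\sqrt Re^{i\phi};D_{\sqrt R})$. By (J2) we may take $r\to0$ under the integral in Eq.~\eqref{eq:PAB} and integrate by parts, which gives
\begin{align}
  \label{eq:small}
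  \lim_{r\to0}\frac{\{P,A,B\}(z)}{r^2}=\frac2\pi\int_0^\infty dR\,R\,\{1,\partial_a\partial_{\bar a},\partial_\kappa\}\,W_p(R)\Big|_{p=0}\,.
\end{align}
From Eq.~\eqref{eq:CB} we have $W_0=H$ with $H(R)=\prod_{j\ge2}q_j(R)$. For $b=\kappa=0$ the two marked points merge at distance $|\xi_0|$ from the center of the image disk, and
\begin{align}
  W_p=e^{-2|\xi_0|^2}\sum_{0\le i<j}\frac{(j-i)^2|\xi_0|^{2(i+j-1)}}{i!\,j!}\prod_{l\ne i,j}q_l(R')
  =H+2|a|^2R^2\Bigl[H'-\Bigl(1-\frac{q_1}{q_2}\Bigr)H\Bigr]+O(|a|^4)\,.
\end{align}
Both terms in the bracket are negative. With $1-q_1/q_2=R^2/(R^2+2R+2)$ we obtain
\begin{align}
  \label{eq:A0}
  \lim_{r\to0}\frac{A(z)}{r^2}=-\frac4\pi\int_0^\infty dR\,R^2\biggl(3+\frac{R^3}{R^2+2R+2}\biggr)H(R)<0\,.
\end{align}
For $a=b=0$ only $I=\{0,1\}$ contributes to $W_p$, with a prefactor $(1+\kappa)^2(1+3\kappa)^2$. Equation~\eqref{eq:qk} and $q_j'\le0$ give $\partial_\kappa W_p\le8H+R(R+4)H'$ at $p=0$. Therefore
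\begin{align}
  \label{eq:B0}
  \lim_{r\to0}\frac{B(z)}{r^2}\le-\frac6\pi\int_0^\infty dR\,R^2H(R)<0\,.
\end{align}
Thus $A<0$ and $P-B/2>0$ for all sufficiently small $r>0$. In particular, neither function vanishes identically, and neither do their radial marginals.

As an illustration, not needed in the proofs, a rough quadrature gives $P\approx1.80\,r^2$ and $A\approx-30\,r^2$ for small $r$. The first number, multiplied by $2\pi$, is consistent with the coefficient $a_0\approx11.34$ tabulated for $N=10$ in \cite{DW}.

\section{Convergence to the large-$N$ limit}
\label{sec:conv}

\subsection{Sum over the spectrum}

For admissible $\rho$ we can use Eq.~\eqref{eq:local} with $\ell=\frac12(1+|\lambda|^2)^{(1-\gamma)/2}$ and a constant $C_0$ that does not depend on $\lambda$. We introduce
\begin{align}
  \tau=\ln(\pi\rho)+(1-\gamma)Q_0\,,\qquad y=\tau+\ln n\,,
\end{align}
so that $\delta=2e^{-y/2}$ and $n\rho=e^y/(4\pi\ell^2)$. Let $X$ be a fixed smooth convex function with $X(t)=0$ for $t\le-1$ and $X(t)=t$ for $t\ge1$. We split the spectrum with the cutoff
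\begin{align}
  \chi=X'(y-T)\,,
\end{align}
where $T$ is a constant large enough for Eq.~\eqref{eq:local} to hold on the support of $\chi$. In this section, unmarked integrals are over $d^2\lambda$.

Outside a fixed disk, Eq.~\eqref{eq:adm} gives $|\nabla L|\asymp1/\ell$ and $-|\lambda|\,\partial\tau/\partial|\lambda|\asymp|\lambda|^\gamma$. In particular, $\chi$ has compact support, and $-\tau\asymp|\lambda|^\gamma$ if $\gamma>0$. We can use $\tau$ and $\phi=\arg\lambda$ as coordinates there, with
\begin{align}
  \label{eq:area}
  \frac{d^2\lambda}{\ell^2}\asymp|\tau|^\nu\,d\tau\,d\phi\,.
\end{align}
Together with $|\nabla\chi|\le C/\ell$, this yields, for fixed $T$ and large $N$,
\begin{subequations}
\label{eq:bounds}
\begin{align}
  E_{N,T}\equiv\frac1{16\pi}\int\chi|\nabla L|^2&\asymp\ln^{1+\nu}N\,,\\
  \int\chi\,n\rho\,\delta^{5/2}\le C\int_{y\ge T-1}\frac{e^{-y/4}}{\ell^2}&\le Ce^{-T/4}\ln^\nu N\,,\label{eq:rem}\\
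  \int(1-\chi)n\rho\le C\int_{y\le T+1}\frac{e^y}{\ell^2}&\le Ce^T\ln^\nu N\,,\\
  \Bigl|\int\chi\Delta L\Bigr|=\Bigl|\int\nabla\chi\cdot\nabla L\Bigr|\le C\int_{|y-T|\le1}\frac1{\ell^2}&\le C\ln^\nu N\,,\label{eq:lap}
\end{align}
\end{subequations}
where $C$ does not depend on $T$. Integrating Eq.~\eqref{eq:local} against $\chi$ and using $n-N=1$, we find
\begin{align}
  \label{eq:master}
  N(\PN_\rho-P)=E_{N,T}A+\frac B{16\pi}\int\chi\Delta L+\Bigl[1-\int(1-\chi)n\rho\Bigr]P+\int(1-\chi)\mu+O(e^{-T/4}\ln^\nu N)\,.
\end{align}
The last integral comes from the eigenvalues for which the expansion is not available. It is nonnegative, so its norm can be found by counting the other eigenvalues. By Eqs.~\eqref{eq:dens} and \eqref{eq:bounds},
\begin{align}
  \Bigl\|\int(1-\chi)\mu\Bigr\|=N-\int\chi\rho_N=O(\ln^\nu N)
\end{align}
for fixed $T$. Hence all terms on the right-hand side of Eq.~\eqref{eq:master} except the first are $O(\ln^\nu N)$. Finally, $N\rho\ge|\nabla L|^2$ once $y$ exceeds a constant, so Eq.~\eqref{eq:area} gives $E_N=E_{N,T}+O(\ln^\nu N)$. This proves Eq.~\eqref{eq:main1}.

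For example, the density $\rho=e^{-|\lambda|^2}/\pi$ has $E_N\sim\frac18\ln^2N$. The densities $\rho\propto(1+|\lambda|^2)^{-1-\alpha}$ with $\alpha>0$ have
\begin{align}
  E_N\sim\frac{(1+\alpha)^2}{4\alpha}\ln N\,.
\end{align}
A steep tail has a large gradient, while a flat tail spreads the eigenvalues over many scales. The best compromise is the spherical value $\alpha=1$.

\subsection{Lower bound}

If $\gamma>0$, then $S[\rho]=\infty$, and Eq.~\eqref{eq:main3} follows from Eq.~\eqref{eq:main1}. From now on we take $\gamma=0$. Then $\tau=u-Q_0$ and $\nabla L=\nabla u-2\nabla Q_0$, so that
\begin{align}
  \chi|\nabla L|^2=\chi|\nabla u|^2-4\nabla Q_0\cdot\nabla X(y-T)\,.
\end{align}
We integrate by parts and use $\Delta Q_0=4\pi\rho_0$ to obtain the exact identity
\begin{align}
  E_{N,T}=\frac1{16\pi}\int\chi|\nabla u|^2+\int\rho_0\,X(\ln n-T+u-Q_0)\,.
\end{align}
As $N\to\infty$ the cutoff increases to $1$. Since $u=O(\ln|\lambda|)$ and $\int\rho_0Q_0=1$, monotone convergence in the first term and dominated convergence in the second give
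\begin{align}
  \label{eq:Elimit}
  \lim_{N\to\infty}(E_{N,T}-\ln N)=S[\rho]-T-1\,.
\end{align}
If $S[\rho]=\infty$, this and Eq.~\eqref{eq:main1} again imply Eq.~\eqref{eq:main3}.

If $S[\rho]<\infty$, then $u$ belongs to the Sobolev space $H^1$ of the Riemann sphere, whose normalized area element is $\rho_0\,d^2\lambda$. Onofri's inequality \cite{Onofri,OPS} states that every such function satisfies
\begin{align}
  \ln\int\rho_0e^u\le\int\rho_0u+\frac1{16\pi}\int|\nabla u|^2\,,
\end{align}
with equality if and only if $\rho_0e^u$ is proportional to the image of $\rho_0$ under a M\"obius map. In our case the left-hand side is zero. Every M\"obius map is a rotation of the sphere followed by a dilation and a translation. Hence $S[\rho]\ge0$, with equality exactly for the translates and dilates of $\rho_0$. For every admissible $\rho$ we have now shown that
\begin{align}
  \label{eq:lower}
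  \|\PN_\rho-P\|\ge\|A\|\,\frac{\ln N}N-O\biggl(\frac1N\biggr)\,,
\end{align}
and that equality holds for the spherical ensemble.

\subsection{The outermost eigenvalues}

To compare ensembles with finite $S[\rho]$ we need Eq.~\eqref{eq:master} up to $o(1)$. We show that, for fixed $T$, its second, third, and fourth terms have limits that do not depend on $\rho$.

We first note that
\begin{align}
  \label{eq:flat}
  |\lambda|\,|\nabla u|\to0\quad\text{as }|\lambda|\to\infty\,.
\end{align}
Indeed, $|\nabla^2u|\le C|\lambda|^{-2}$. If $|\lambda||\nabla u|\ge\varepsilon$ at a distant point, for some small $\varepsilon$, a disk of radius $c\varepsilon|\lambda|$ around this point contributes at least $c\varepsilon^4$ to the convergent integral $\int|\nabla u|^2$. This cannot happen arbitrarily far out. Equations~\eqref{eq:flat} and \eqref{eq:lap} now give
\begin{align}
  \int\chi\Delta L=-\int\nabla\chi\cdot\nabla u-8\pi\int\chi\rho_0\to-8\pi\,.
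\end{align}

For large $N$, let $\Lambda$ be the point on the positive real axis where $y=0$. Then $\Lambda\to\infty$. In the variable $\zeta=\Lambda/\lambda$ the eigenvalues again have a kernel of the form \eqref{eq:K}, now with
\begin{align}
  V(\zeta)=n\bigl[Q(\lambda)-\ln|\lambda|^2\bigr]\,,\qquad
  \ddb V=\frac{e^y}{|\zeta|^2}\,\frac{|\lambda|^2}{1+|\lambda|^2}\,.
\end{align}
This weight satisfies (V1), with $V(0)=0$. On every fixed disk in $\zeta$, Eq.~\eqref{eq:flat} implies
\begin{align}
  \label{eq:y}
  y=\ln|\zeta|^2+o(1)\bigl(1+\bigl|\ln|\zeta|\bigr|\bigr)\,.
\end{align}
Hence $\ddb V\to1$, both in $L^2$ of this disk and locally uniformly for $\zeta\ne0$. Since $y$ is monotonic along rays for large $|\lambda|$, Eq.~\eqref{eq:y} also shows that $1-\chi$ is supported in a fixed disk $|\zeta|<t_0$ and converges uniformly to $1-X'(\ln|\zeta|^2-T)$. As $n\rho\,d^2\lambda=\ddb V\,d^2\zeta/\pi$, the integral $\int(1-\chi)n\rho$ has a limit that does not depend on $\rho$.

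It remains to treat $\int(1-\chi)\mu$. For fixed $s$, the Green potential of $\ddb V-1$ on $D_{11s}$ tends to zero uniformly, by the convergence in $L^2$. After its subtraction, $V-|\zeta|^2$ is bounded near the origin and harmonic away from it, and thus harmonic in $D_{11s}$. So (V2) holds with $p=0$ and $\eta\to0$. We let $N\to\infty$ and then $s\to\infty$ in Eq.~\eqref{eq:approx}. By (J1), all J\'anossy densities on any fixed disk $D_t$ converge pointwise to those of the infinite Ginibre process. By Scheff\'e's lemma, the law of the configuration in $D_t$ converges in total variation.

The ratios \eqref{eq:csr} are those of the points $1/\zeta_j$. For $t>t_0$, consider the event that for every point $\zeta_j\in D_{t_0}$ there are two other points $\zeta\in D_t$ with
\begin{align}
  \Bigl|\frac1\zeta-\frac1{\zeta_j}\Bigr|<\frac1{|\zeta_j|}-\frac1t\,.
\end{align}
No point outside $D_t$ satisfies this inequality. On this event, the ratios of all points in $D_{t_0}$ are therefore determined by the configuration in $D_t$. For $t\to\infty$ the inequality describes the half-plane $|\zeta-\zeta_j|<|\zeta|$. Almost surely, the Ginibre process has infinitely many points in every sector with rational angles, and hence in every half-plane. So the Ginibre probability of the event tends to $1$ as $t\to\infty$.

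The number of points in $D_{t_0}$ has bounded mean, by Eq.~\eqref{eq:approx}, and its variance does not exceed its mean. By the Cauchy--Schwarz inequality, events of small probability thus contribute little to $\int(1-\chi)\mu$. Letting $N\to\infty$ and then $t\to\infty$, we see that this integral converges in $L^1$ to the corresponding quantity for the inverted Ginibre process, which does not depend on $\rho$.

Combining these limits with Eqs.~\eqref{eq:master} and \eqref{eq:Elimit}, we obtain functions $G_T$, independent of $\rho$, such that for all large $T$
\begin{align}
  \limsup_{N\to\infty}\bigl\|N(\PN_\rho-P)-(\ln N+S[\rho])A-G_T\bigr\|\le Ce^{-T/4}\,.
\end{align}
Taking $\rho=\rho_0$ shows that $G_T$ is Cauchy as $T\to\infty$. Its limit $G$ satisfies Eq.~\eqref{eq:main2}. By dominated convergence, $\|(t+S)A+G\|-\|tA+G\|\to S\|A\|$ as $t\to\infty$, which completes the proof of Eq.~\eqref{eq:main3}. The same argument gives Eqs.~\eqref{eq:main3} and \eqref{eq:lower} for the radial marginal distribution, with a constant that is nonzero by Eq.~\eqref{eq:A0}.

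\subsection{Effect of unfolding}

We finally assume that $u$ is smooth on the Riemann sphere. A M\"obius map $\sigma$ satisfies $|\sigma(\lambda)-\sigma(\lambda')|^2=|\sigma'(\lambda)\sigma'(\lambda')|\,|\lambda-\lambda'|^2$. The potential of the image density $\hat\rho$ therefore obeys $\hat Q\circ\sigma=Q+\ln|\sigma'|+\text{const}$. In the joint density \eqref{eq:jpdf} for $\hat\rho$, each eigenvalue collects a factor $|\sigma'|^{(N-1)-n+2}=1$, including the Jacobian. Thus $\sigma$ maps the ensemble of $\rho$ to the ensemble of $\hat\rho$.

Since $\hat L\circ\sigma=L-\ln|\sigma'|^2$, the map \eqref{eq:unfold} sends the reference point $\lambda$ to the origin and makes $\nabla\hat L(0)=0$. These two properties fix a M\"obius map up to a constant factor, which does not affect the ratios. We may therefore use instead a rotation of the sphere that sends $\lambda$ to the origin, followed by $\zeta\mapsto\zeta/(1+a\zeta)$. The required $a$ is bounded uniformly in $\lambda$, so these maps lie in a compact family. Consequently $\hat L$ and its first three derivatives are uniformly bounded on the unit disk.

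Equation~\eqref{eq:local} now applies to $\hat\rho$ at the origin, with $\ell=1$ and $\delta=O(N^{-1/2})$, and its gradient term is absent. Multiplying by $|\sigma'(\lambda)|^2$, we find that the joint intensity of an eigenvalue at $\lambda$ and its unfolded ratio is
\begin{align}
  n\rho P+\frac{\Delta L}{16\pi}B+O(\rho N^{-1/4})\,,
\end{align}
uniformly in $\lambda$. The integral $\int\Delta L=\int\Delta u-8\pi\int\rho_0=-8\pi$ does not depend on $\rho$, which is the Gauss--Bonnet theorem for the metric $\rho\,|d\lambda|^2$. Hence $N\hat P^{(N)}_\rho=(N+1)P-B/2+O(N^{-1/4})$. This is Eq.~\eqref{eq:main4}, and the $1/N$ term is nonzero by Eq.~\eqref{eq:B0}.

\section{Summary}
\label{sec:summary}

We have computed the leading finite-size correction to the distribution of complex spacing ratios for normal matrix models with a fixed, smooth, positive density satisfying Eq.~\eqref{eq:adm}. Its shape is the universal function \eqref{eq:A}, and its size is set by the Dirichlet energy of $\ln\rho$. Within this class, the rate $1/\sqrt N$ observed in \cite{DW} can be improved to $\ln N/N$ and no further. The spherical ensemble is the unique optimum up to translations and dilations. For densities that are smooth and positive on the Riemann sphere, the unfolding \eqref{eq:unfold} reduces the error to exact order $1/N$, with a coefficient that is the same for all of them.

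These statements are asymptotic, and they do not say which ensemble has the smallest error at a given moderate $N$. They concern averages over all eigenvalues, not the conditional approximation of \cite{DW}, and they do not cover $N$-dependent densities. The step from the local expansion \eqref{eq:local} to Onofri's inequality uses only the form of the gradient term. We therefore expect a similar lower bound in the classes AI$^\dagger$ and AII$^\dagger$, but a proof would need a substitute for the determinantal structure.

\begin{thebibliography}{99}
\bibitem{OH} V. Oganesyan and D. A. Huse, Phys. Rev. B \textbf{75}, 155111 (2007).
\bibitem{Atas} Y. Y. Atas, E. Bogomolny, O. Giraud, and G. Roux, Phys. Rev. Lett. \textbf{110}, 084101 (2013).
\bibitem{SRP} L. S\'a, P. Ribeiro, and T. Prosen, Phys. Rev. X \textbf{10}, 021019 (2020).
\bibitem{DW} I. G. Dusa and T. Wettig, Approximation formula for complex spacing ratios in the Ginibre ensemble, arXiv:2201.05104.
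\bibitem{Akemann} G. Akemann, G. Angermann, N. Ayg\"un, A. Mielke, P. P\"a{\ss}ler, C. Raitzig, and T. Winkler, Three non-Hermitian random matrix universality classes of complex edge statistics: Spacing ratios and distributions, arXiv:2603.28457.
\bibitem{Kawabata} K. Kawabata, Exact probability distributions of complex spacing ratios in non-Hermitian random matrices, arXiv:2609.35230.
\bibitem{Krishnapur} M. Krishnapur, Ann. Probab. \textbf{37}, 314 (2009).
\bibitem{Onofri} E. Onofri, Commun. Math. Phys. \textbf{86}, 321 (1982).
\bibitem{OPS} B. Osgood, R. Phillips, and P. Sarnak, J. Funct. Anal. \textbf{80}, 148 (1988).
\bibitem{Tian} G. Tian, J. Differential Geom. \textbf{32}, 99 (1990).
\bibitem{BBS} R. Berman, B. Berndtsson, and J. Sj\"ostrand, Ark. Mat. \textbf{46}, 197 (2008).
\bibitem{AHM} Y. Ameur, H. Hedenmalm, and N. Makarov, Commun. Pure Appl. Math. \textbf{63}, 1533 (2010).
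\bibitem{ZW} A. Zabrodin and P. Wiegmann, J. Phys. A \textbf{39}, 8933 (2006).
\bibitem{Klevtsov} S. Klevtsov, J. High Energy Phys. 01 (2014) 133.
\bibitem{AZ} K. Alishahi and M. Zamani, Electron. J. Probab. \textbf{20}, no.~23 (2015).
\bibitem{Berman} R. J. Berman, The spherical ensemble and quasi-Monte-Carlo designs, arXiv:1906.08533.
\bibitem{CGX} D. Chafa\"i, D. Garc\'ia-Zelada, and Y. Y. Xu, On the spectral radius of the ratio of Girko matrices, arXiv:2510.18669.
\bibitem{Hormander} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. (North-Holland, Amsterdam, 1990).
\bibitem{ST} T. Shirai and Y. Takahashi, J. Funct. Anal. \textbf{205}, 414 (2003).
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag, Probab. Surv. \textbf{3}, 206 (2006).
\end{thebibliography}

\end{document}
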